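\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cv}{\circledast_{\kappa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\title[A free convolution for the indefinite unitary groups]{A free convolution for the indefinite unitary groups and the free non-compact Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In this paper, we study the free convolution attached to the groups $U(n,N-n)$ when $n/N\to\kappa\in(0,1/2]$. It gives the limiting radial part of a product of two matrices separated by a Haar element of $U(n)\times U(N-n)$. We linearize it by an explicit scalar transform, defined for all probability measures on $[1,\infty)$.
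We then prove that $h\mapsto PhPh^{-1}P$, where $h$ is positive and $P$ is a free projection of trace $\kappa$, induces a homomorphism from the free multiplicative convolution $\boxtimes$ to the new convolution. We determine all limits of infinitesimal arrays and all infinitely divisible laws. Each of them is the image of exactly one inversion-invariant $\boxtimes$-infinitely divisible law.
The Gaussian laws are those of the free non-compact Jacobi process of Auer, Demni and Gilliers. We compute their densities and their supports, which are separated from $1$ exactly when $\kappa<1/2$.
\end{abstract}

\keywords{Free convolution; indefinite unitary group; spherical functions; infinite divisibility; Lyapunov exponents; free non-compact Jacobi process.}
\maketitle

\section{Introduction}

\subsection{Truncations and the non-compact Jacobi process}
Let $1\le n\le N/2$ and $p=N-n$, and let $\pi_n$ denote the upper-left $n\times n$ corner. For $g\in GL(N,\C)$, set
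\[
J(g):=\pi_n(g)\pi_n(g^{-1}),
\]
and let $\mu[g]$ be the empirical distribution of the eigenvalues of $J(g)$. This measure is carried by $[1,\infty)$ in two different situations. The first is that of a positive definite matrix $g$; see \cite[Section 3]{ADG}. The second is that of the indefinite unitary group
\[
U(n,p)=\{g:\ g^{\star}Dg=D\},\qquad D=I_n\oplus(-I_p),
\]
on which $J(g)=\pi_n(g)\pi_n(g)^{\star}$. Indeed, with $K=U(n)\times U(p)$, every $g\in U(n,p)$ has a Cartan decomposition
\begin{equation}\label{Cartan}
g=k\,a(x)\,k',\qquad k,k'\in K,\qquad
a(x)=\begin{pmatrix}\cosh x&\sinh x\\ \sinh x&\cosh x\end{pmatrix}\oplus I_{p-n},
\end{equation}
where $x=\operatorname{diag}(x_1,\dots,x_n)\ge0$. The eigenvalues of $J(g)$ are the numbers $\cosh^2x_i$, so $\mu[g]$ encodes the radial part of $g$.

Auer, Demni and Gilliers \cite{ADG} found that the two situations meet. If $H$ is Brownian motion on positive definite matrices, then the eigenvalues of $J(H(t))$ form a non-compact Jacobi process. After a linear time change, so does the radial part of Brownian motion on $U(n,p)/K$. They also introduced the large-size limit
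\[
j_t=Ph_tPh_t^{-1}P,
\]
where $h_t$ is the free positive Brownian motion and $P$ is a free projection of trace $\kappa$. They derived a differential system for the moments of $j_t$ and identified its distribution when $\kappa=1/2$. Large-size limits of Jacobi particle systems were studied earlier in \cite{AVW}.

\subsection{Free convolutions and symmetric spaces}
The known free convolutions describe random triangles in symmetric spaces of large rank. Hermitian matrices lead to the additive convolution $\boxplus$. Positive definite matrices lead to the multiplicative convolution $\boxtimes$, which is linearized by the $S$-transform \cite{Voi,BV}. Rectangular matrices lead to the convolution of Benaych-Georges \cite{BG1,BG2}. Each of the three has a scalar linearizing transform and a L\'evy--Khintchine formula.

The hyperbolic Grassmann manifold $U(n,p)/K$ is the curved counterpart of the space of rectangular matrices, so it should provide a fourth convolution. In finite size, its convolution is a hypergroup of type $BC$ \cite{Ros}, and Wang and Wolfs \cite{WW} recently constructed invariant pseudo-unitary ensembles that are stable under products. In large size, freeness with amalgamation over $\C^2$ \cite{BG1} and matrix-valued fixed-point equations \cite{BMS} can handle any given product. The case $\kappa=1/2$ reduces to $\boxtimes$ (Remark \ref{Half}), and a composition rule for it is known in mesoscopic physics \cite{Naz}. For $\kappa<1/2$, we are not aware of a scalar linearizing transform or of a limit theory.

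\subsection{Our contributions}
Throughout, $n=n(N)\le N/2$ and $n/N\to\kappa\in(0,1/2]$. Let $\mathcal P$ be the set of probability measures on $[1,\infty)$. Given $\mu\in\mathcal P$ and $\gamma\in(0,\kappa)$, the system
\begin{equation}\label{System}
u=\kappa\int\frac{w(\lambda-1)}{1+w(\lambda-1)}\,\mu(d\lambda),\qquad
w=\frac{(\gamma-u)(1-\gamma-u)}{(\kappa-u)(1-\kappa-u)}
\end{equation}
has a unique solution with $0\le u<\gamma$, and we set
\begin{equation}\label{Lambda}
\Lambda_\mu(\gamma):=\frac{\gamma\,(1-\gamma-u)}{(1-\gamma)(\gamma-u)}.
\end{equation}

Our main result is Theorem \ref{Main}. Suppose that $g_N,g_N'\in U(n,p)$ satisfy $\mu[g_N]\to\mu$ and $\mu[g_N']\to\nu$ in $\mathcal P$, and that $k_N$ is Haar distributed on $K$. Then $\mu[g_Nk_Ng_N']$ converges to a measure $\mu\cv\nu$, characterized by
\[
\Lambda_{\mu\cv\nu}=\Lambda_\mu\Lambda_\nu .
\]
No moment assumption is needed.

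We next show that, in large size, the coincidence found in \cite{ADG} is not special to Brownian motion. Let $h$ be positive, invertible and free from $P$, with law $\sigma$. We prove that the law $\mathcal J_\kappa(\sigma)$ of $PhPh^{-1}P$ has transform $S_\sigma(\gamma-1)/S_\sigma(-\gamma)$. The map $\mathcal J_\kappa$ extends to all laws on $(0,\infty)$ and satisfies (Theorem \ref{Hom})
\[
\mathcal J_\kappa(\sigma\boxtimes\sigma')=\mathcal J_\kappa(\sigma)\cv\mathcal J_\kappa(\sigma').
\]

We then give a necessary and sufficient condition for the convergence of infinitesimal arrays, in the spirit of \cite{BP,BW}, and a L\'evy--Khintchine formula. It turns out that the construction of \cite{ADG} produces \emph{every} infinitely divisible law: $\mathcal J_\kappa$ is a bijection from the inversion-invariant $\boxtimes$-infinitely divisible laws onto the $\cv$-infinitely divisible laws (Theorem \ref{ID}). The law of $j_t$ is the Gaussian of this theory, and Theorem \ref{Density} gives its density and support for every $\kappa\in(0,1/2]$ and $t>0$.

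The transform has two further uses. For compactly supported $\mu$, the function $\frac12\log\Lambda_\mu$ is the limiting Lyapunov spectrum of the corresponding random products (Theorem \ref{Lyap}). For measures on $[0,1]$ whose mean is not $\kappa$, its germ at $0$ linearizes the analogous convolution on the compact Grassmann manifold (Theorem \ref{Compact}).

The proofs rest on $n+1$ polynomial spherical functions, which we evaluate both on $U(n,p)$ and on positive definite matrices. The idea of reading the spherical functions of a real group on its complexification is due to Flensted-Jensen \cite{FJ}. Free transforms were obtained as limits of spherical functions of type $A$ in \cite{GM,GS}, and as limits of elementary symmetric polynomials in \cite{AFPU}.

The plan is the following. Section 2 contains the basic properties of $\Lambda$. In Section 3, we compute the spherical polynomials and their asymptotics. Section 4 deals with the convolution and with $\mathcal J_\kappa$, Section 5 with limit theorems, and Section 6 with the distribution of $j_t$.

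\section{The transform $\Lambda$}
Let $\psi_\mu(w)$ and $q_\gamma(u)$ denote the two right-hand sides in \eqref{System}. The function $\psi_\mu$ is continuous and non-decreasing on $[0,1]$, and $\psi_\mu(0)=0$. In terms of the Cauchy transform $G_\mu(z)=\int(z-\lambda)^{-1}\mu(d\lambda)$,
\begin{equation}\label{Cauchy}
\kappa-\psi_\mu(w)=\kappa(z-1)G_\mu(z),\qquad z=1-1/w.
\end{equation}
The function
\begin{equation}\label{q}
q_\gamma(x)=1-\frac{(\kappa-\gamma)(1-\kappa-\gamma)}{(\kappa-x)(1-\kappa-x)}
\end{equation}
decreases on $[0,\gamma]$ from $\gamma(1-\gamma)/(\kappa(1-\kappa))<1$ to $0$. Hence $x-\psi_\mu(q_\gamma(x))$ increases on $[0,\gamma]$ with slope at least one. It is non-positive at $0$ and positive at $\gamma$. This proves that \eqref{System} has a unique solution with $0\le u<\gamma$. Moreover, $0<w<1$, and $w\to0$ as $\gamma\to0$. By the implicit function theorem, $(u,w)$ is smooth in $\gamma$.

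Thus $\Lambda=\Lambda_\mu(\gamma)\ge1$ is well defined, and \eqref{Lambda} gives
\begin{equation}\label{Inverse}
\log\Lambda=\int_0^u\frac{(1-2\gamma)\,dx}{(\gamma-x)(1-\gamma-x)},\qquad
\gamma-u=\frac{\gamma(1-2\gamma)}{(1-\gamma)\Lambda-\gamma}.
\end{equation}

\begin{lemma}\label{Continuity}
The function $\Lambda_\mu$ determines $\mu$. A sequence $(\mu_m)$ converges weakly in $\mathcal P$ if and only if $\Lambda_{\mu_m}(\gamma)$ has a finite limit for each $\gamma\in(0,\kappa)$. In that case, the limit of the transforms is the transform of the limit.
\end{lemma}
\begin{proof}
By \eqref{Inverse}, $\Lambda_\mu(\gamma)$ determines $u$, and then $w$. As $\gamma$ varies, $w$ covers a non-trivial interval. So \eqref{Cauchy} determines $G_\mu$ on an interval, and this determines $\mu$.

Suppose that $\mu_m\to\mu$, and let $(u_m,w_m)$ and $(u,w)$ be the solutions of \eqref{System}. The bound on the slope gives $|u_m-u|\le|\psi_{\mu_m}(w)-\psi_\mu(w)|\to0$, so the transforms converge.

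For the converse, it suffices to prove tightness. Suppose that a subsequence converges on $[1,\infty]$ to a measure with mass $\varepsilon>0$ at infinity, and take $\gamma<\kappa\varepsilon$. Since $\Lambda_{\mu_m}(\gamma)$ is bounded, $\gamma-u_m$ is bounded away from zero by \eqref{Inverse}. Hence $w_m\ge\delta$ for some $\delta>0$. Along the subsequence, $\gamma>u_m\ge\psi_{\mu_m}(\delta)\ge\kappa\varepsilon-o(1)$, a contradiction.
\end{proof}

Recall that the $S$-transform of a probability measure $\sigma$ on $(0,\infty)$ is defined for $0<\gamma<1$ by
\begin{equation}\label{S}
S_\sigma(-\gamma)=\frac{1-\gamma}{\gamma}\,v,\qquad\text{where $v>0$ solves}\quad\int\frac{vx}{1+vx}\,\sigma(dx)=\gamma.
\end{equation}
It is real-analytic, it determines $\sigma$, and $S_{\sigma\boxtimes\sigma'}=S_\sigma S_{\sigma'}$ \cite{BV}. If $\check\sigma$ is the image of $\sigma$ under $x\mapsto1/x$, then \eqref{S} gives
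\begin{equation}\label{Sinv}
S_{\check\sigma}(-\gamma)=1/S_\sigma(\gamma-1).
\end{equation}

\begin{remark}\label{Half}
Let $\kappa=1/2$, and let $\tilde\mu$ be the inversion-invariant law whose image under $x\mapsto(x+x^{-1}+2)/4$ is $\mu$. With $v=(\gamma-u)/(1-\gamma-u)$, we have $w=4v/(1+v)^2$ and
\[
\int\frac{vx}{1+vx}\,\tilde\mu(dx)=\frac12-\frac{1-v}{1+v}\Bigl(\frac12-u\Bigr)=\gamma.
\]
Hence $\Lambda_\mu(\gamma)=1/S_{\tilde\mu}(-\gamma)$.

For general $\kappa$, the second equation in \eqref{System} reads
\begin{equation}\label{Casimir}
\gamma(1-\gamma)=u(1-u)+w(\kappa-u)(1-\kappa-u).
\end{equation}
Up to normalization, the last term is the function whose inverse defines the rectangular $R$-transform of \cite{BG1}. The curvature accounts for the term $u(1-u)$.
\end{remark}

\section{Spherical polynomials and their large-size limit}

\subsection{Two averaging formulas}
For $0\le r\le n$, let $\mathcal V_r$ be the irreducible representation of $GL(N,\C)$ with highest weight $(1^r,0^{N-2r},(-1)^r)$, endowed with a $U(N)$-invariant inner product. By Pieri's rule,
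\begin{equation}\label{Pieri}
\operatorname{End}(\wedge^r\C^N)\simeq\mathcal V_0\oplus\dots\oplus\mathcal V_r.
\end{equation}
Write $e_j(g)$ for the $j$-th elementary symmetric polynomial of the eigenvalues of $g$, with $e_{-1}=0$. The character of $\mathcal V_r$ is then
\[
\chi_r(g)=e_r(g)e_r(g^{-1})-e_{r-1}(g)e_{r-1}(g^{-1}).
\]
Under $K$, the space $\wedge^r\C^N=\bigoplus_{j=0}^r\wedge^j\C^n\otimes\wedge^{r-j}\C^p$ is a sum of $r+1$ inequivalent irreducible representations. So the $K$-fixed vectors in \eqref{Pieri} form a space of dimension $r+1$, and those of $\mathcal V_r$ form a line. Let $v_r$ be a unit vector on this line, and let $\varphi_r(g)$ be the coefficient of $v_r$ in the orthogonal decomposition of $g\cdot v_r$.

The explicit formula below is an instance of the classical Jacobi polynomials of a Grassmann manifold (see \cite{JC} for the real case). We include its short derivation.

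\begin{proposition}\label{Spherical}
Let $k$ and $U$ be Haar distributed on $K$ and $U(N)$ respectively. For all $g,g'\in GL(N,\C)$,
\begin{equation}\label{Averages}
\E\,\varphi_r(gkg')=\varphi_r(g)\varphi_r(g'),\qquad
\E\,\varphi_r(UgU^{\star})=\frac{\chi_r(g)}{\chi_r(I_N)}.
\end{equation}
Moreover,
\begin{equation}\label{Explicit}
\varphi_r(g)=\sum_{j=0}^r a_{r,j}\,e_j(J(g)-I_n),\qquad
a_{r,j}=\prod_{i=0}^{j-1}\frac{(r-i)(N+1-r-i)}{(n-i)(p-i)}.
\end{equation}
\end{proposition}
\begin{proof}
Averaging over $K$ is the orthogonal projection onto $\C v_r$, which gives the first formula. The second is Schur's lemma.

Let $P_n=I_n\oplus0_p$. The function $e_r(J(g))=\tr\wedge^r(P_ngP_ng^{-1})$ is the diagonal matrix coefficient of the $K$-fixed vector $\wedge^rP_n$ in \eqref{Pieri}. It is therefore a linear combination of $\varphi_0,\dots,\varphi_r$. The functions $e_0(J),\dots,e_r(J)$ are linearly independent by \eqref{Cartan}, so they span the same space as $\varphi_0,\dots,\varphi_r$. Hence $\varphi_r$ has an expansion of the form \eqref{Explicit}, with $a_{r,r}\ne0$ and $a_{r,0}=\varphi_r(I_N)=1$.

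To find the coefficients, restrict $\varphi_r$ to $U(n,p)$. There it is a $K$-bi-invariant eigenfunction of the Casimir operator. So it is an eigenfunction of the radial Laplacian \cite[Chapter II]{Hel}, which in the variables $y_i=\sinh^2x_i$ is a multiple of
\[
\mathcal L=\sum_{i=1}^n y_i(1+y_i)\partial_i^2+\sum_{i=1}^n\Bigl[p-n+1+(p-n+2)y_i+\sum_{l\ne i}\frac{2y_i(1+y_i)}{y_i-y_l}\Bigr]\partial_i .
\]
This is also, up to a constant, the generator of the particle system of \cite{ADG}. Let $e_j^{il}$ be the elementary symmetric polynomial in the variables other than $y_i,y_l$. Then
\[
\frac{y_i(1+y_i)\partial_i-y_l(1+y_l)\partial_l}{y_i-y_l}\,e_j=(1+y_i+y_l)e^{il}_{j-1}+y_iy_l\,e^{il}_{j-2}.
\]
The sum of the right-hand side over $i<l$ is $\binom{n-j+1}{2}e_{j-1}+\bigl(j(n-j)+\binom j2\bigr)e_j$. Since $\partial_i^2e_j=0$, we obtain
\[
\mathcal Le_j=j(N+1-j)\,e_j+(n-j+1)(p-j+1)\,e_{j-1}.
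\]
The eigenvalue of $\varphi_r$ is thus $r(N+1-r)$. Comparing the coefficients of $e_j$ gives
\[
(n-j)(p-j)\,a_{r,j+1}=(r-j)(N+1-r-j)\,a_{r,j}.\qedhere
\]
\end{proof}

\subsection{Asymptotics}
When the eigenvalues of $J(g)$ are at least one, all the terms in \eqref{Explicit} are non-negative. This allows an elementary asymptotic analysis.

\begin{proposition}\label{Asymptotics}
Let $g_N\in GL(N,\C)$. Assume that the eigenvalues of $J(g_N)$ lie in a fixed interval $[1,C]$ and that $\mu[g_N]\to\mu$. Then, for $\gamma\in(0,\kappa)$,
\[
\frac1N\log\varphi_{\lfloor\gamma N\rfloor}(g_N)\longrightarrow\Phi_\mu(\gamma):=\int_0^\gamma\log\Lambda_\mu(x)\,dx.
\]
\end{proposition}
\begin{proof}
Put $r=\lfloor\gamma N\rfloor$. Let $(u,w)$ solve \eqref{System}, and let $1+y_i$ be the eigenvalues of $J(g_N)$. Let $B$ be a sum of independent Bernoulli variables with means $wy_i/(1+wy_i)$. With $a_{r,j}=0$ for $j>r$, formula \eqref{Explicit} becomes
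\[
\varphi_r(g_N)=\E\bigl[a_{r,B}\,w^{-B}\bigr]\prod_{i=1}^n(1+wy_i).
\]
By Stirling's formula, uniformly in $0\le j\le r$,
\[
\frac1N\log(a_{r,j}w^{-j})=\int_0^{j/N}\log\frac{q_\gamma(x)}{w}\,dx+o(1).
\]
Since $q_\gamma$ decreases and $q_\gamma(u)=w$, the integral is largest when its upper limit is $u$. On the other hand, $B/N\to\psi_\mu(w)=u<\gamma$ in probability. These two facts give matching upper and lower bounds, so $N^{-1}\log\varphi_r(g_N)$ converges to
\[
F=\kappa\int\log\bigl(1+w(\lambda-1)\bigr)\mu(d\lambda)+\int_0^u\log\frac{q_\gamma(x)}{w}\,dx.
\]
The partial derivatives of $F$ in $w$ and in $u$ vanish by \eqref{System}. Therefore, by \eqref{Inverse},
\[
\frac{dF}{d\gamma}=\int_0^u\partial_\gamma\log q_\gamma(x)\,dx=\log\Lambda_\mu(\gamma).
\]
Finally, $u\le Cw$ and $0\le F\le Cw+u\log(1/w)$, so $F\to0$ as $\gamma\to0$.
\end{proof}

\subsection{From averages to spectral distributions}
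We use the following concentration inequality \cite{MM}. Let $f$ be a real function on a product of unitary groups, each of size at least $n$, and suppose that $f$ is $L$-Lipschitz for the Hilbert--Schmidt distance. Then, under the Haar measure,
\begin{equation}\label{Conc}
\mathbb P(|f-\E f|\ge\varepsilon)\le2e^{-cn\varepsilon^2/L^2},
\end{equation}
where $c>0$ is universal. From now on, $k_N$ and $U_N$ are Haar distributed on $K$ and $U(N)$.

\begin{lemma}\label{Transfer}
Let $M_N$ be either $g_Nk_Ng_N'$ with $g_N,g_N'\in U(n,p)$, or $U_Nh_NU_N^{\star}$ with $h_N$ positive definite. Assume that the matrices $g_N,g_N',h_N,h_N^{-1}$ are deterministic and uniformly bounded in norm. Suppose that
\[
N^{-1}\log\E\,\varphi_{\lfloor\gamma N\rfloor}(M_N)\longrightarrow\Phi(\gamma),\qquad0<\gamma<\kappa.
\]
Then $\mu[M_N]$ converges almost surely to a measure $\xi\in\mathcal P$, and $\log\Lambda_\xi=\Phi'$.
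\end{lemma}
\begin{proof}
The measures $\mu[M_N]$ are carried by a fixed interval $[1,C]$. Each moment $n^{-1}\tr J(M_N)^d$ is $O(N^{-1/2})$-Lipschitz in the Haar matrix. Consider a subsequence along which $\E\,\mu[M_N]\to\xi$. By \eqref{Conc}, for every weak neighbourhood $\mathcal O$ of $\xi$ there is $c'>0$ such that $\mathbb P(\mu[M_N]\notin\mathcal O)\le e^{-c'N^2}$ for large $N$ in the subsequence.

Fix $\gamma$ and $\varepsilon>0$, and put $r=\lfloor\gamma N\rfloor$. Proposition \ref{Asymptotics} holds along arbitrary sequences. We can therefore choose $\mathcal O$ so that, for large $N$,
\[
|N^{-1}\log\varphi_r(M_N)-\Phi_\xi(\gamma)|\le\varepsilon\quad\text{whenever }\mu[M_N]\in\mathcal O.
\]
By \eqref{Explicit}, we always have $1\le\varphi_r(M_N)\le e^{O(N)}$, so the complementary event is negligible in the expectation. Hence $\Phi_\xi=\Phi$. By Lemma \ref{Continuity}, $\xi$ does not depend on the subsequence. Almost sure convergence follows from \eqref{Conc} and the Borel--Cantelli lemma.
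\end{proof}

\section{The new convolution}

\subsection{Products in the indefinite unitary group}
We can now prove our main result.

\begin{theorem}\label{Main}
Let $\mu,\nu\in\mathcal P$. There is a unique measure $\mu\cv\nu\in\mathcal P$ such that
\[
\Lambda_{\mu\cv\nu}(\gamma)=\Lambda_\mu(\gamma)\Lambda_\nu(\gamma),\qquad0<\gamma<\kappa.
\]
If $g_N,g_N'\in U(n,p)$ are deterministic, with $\mu[g_N]\to\mu$ and $\mu[g_N']\to\nu$ weakly, then almost surely
\[
\mu[g_Nk_Ng_N']\longrightarrow\mu\cv\nu\quad\text{weakly}.
\]
The operation $\cv$ is commutative, associative and weakly continuous, and its unit is $\delta_1$.
\end{theorem}
\begin{proof}
Such sequences $g_N,g_N'$ exist by \eqref{Cartan}. Suppose first that they are uniformly bounded. By \eqref{Averages} and Proposition \ref{Asymptotics}, Lemma \ref{Transfer} applies with $\Phi=\Phi_\mu+\Phi_\nu$. This gives both the existence of $\mu\cv\nu$ and the convergence.

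In general, fix an integer $R>1$ and replace each $\cosh^2x_i$ by $\min(\cosh^2x_i,R)$ in \eqref{Cartan}. We obtain bounded matrices $g_N^R,g_N'^R$, with limiting measures $\mu^R,\nu^R$. The rank of $g_N-g_N^R$ is at most $2n\,\mu[g_N]((R,\infty))$, and similarly for $g_N'$. We apply the interlacing of singular values to the corners of the two products. It shows that the Kolmogorov distance between $\mu[g_Nk_Ng_N']$ and $\mu[g^R_Nk_Ng_N'^R]$ is at most
\[
2\mu([R,\infty))+2\nu([R,\infty))+o(1).
\]
As $R\to\infty$, Lemma \ref{Continuity} shows that $\mu^R\cv\nu^R$ converges to a measure with transform $\Lambda_\mu\Lambda_\nu$. This proves existence and convergence in general. The other assertions follow from Lemma \ref{Continuity} and from $\Lambda_{\delta_1}=1$.
\end{proof}

\begin{remark}
Let $\mu$ be compactly supported, with mean $m_1$. Then $\Lambda_\mu(0+)=1+(m_1-1)/(1-\kappa)$, so this quantity is multiplicative. For bounded $g_N$, the normalized trace of $g_N^{\star}g_N$ tends to $1+4\kappa(m_1-1)$, which is multiplicative only when $\kappa=1/2$. So for $\kappa<1/2$, the singular values of the product are not given by $\boxtimes$.
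\end{remark}

\subsection{Relation to truncations of positive definite matrices}
The second formula in \eqref{Averages} leads in the same way to the following result.

\begin{theorem}\label{Hom}
Let $\sigma$ be a probability measure on $(0,\infty)$. There is a unique $\mathcal J_\kappa(\sigma)\in\mathcal P$ such that
\begin{equation}\label{HomFormula}
\Lambda_{\mathcal J_\kappa(\sigma)}(\gamma)=\frac{S_\sigma(\gamma-1)}{S_\sigma(-\gamma)},\qquad0<\gamma<\kappa.
\end{equation}
If $h_N$ are deterministic positive definite matrices whose spectral distributions converge weakly to $\sigma$, then $\mu[U_Nh_NU_N^{\star}]\to\mathcal J_\kappa(\sigma)$ almost surely. For all laws $\sigma,\sigma'$ on $(0,\infty)$,
\[
\mathcal J_\kappa(\sigma\boxtimes\sigma')=\mathcal J_\kappa(\sigma)\cv\mathcal J_\kappa(\sigma').
\]
\end{theorem}
\begin{proof}
Assume first that $h_N$ and $h_N^{-1}$ are uniformly bounded, and put $r=\lfloor\gamma N\rfloor$. Let $\eta_1,\dots,\eta_N$ be the eigenvalues of $h_N$. Let $B$ be a sum of independent Bernoulli variables with means $v_N\eta_i/(1+v_N\eta_i)$, where $v_N>0$ is chosen so that $\E B=r$. Then $v_N$ tends to the number $v$ in \eqref{S}, and
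\[
e_r(h_N)=\mathbb P(B=r)\,v_N^{-r}\prod_{i=1}^N(1+v_N\eta_i).
\]
When the mean of such a sum is an integer, it is a mode \cite{Dar}. So $1/(N+1)\le\mathbb P(B=r)\le1$, and
\[
N^{-1}\log e_r(h_N)\longrightarrow\int\log(1+vx)\,\sigma(dx)-\gamma\log v.
\]
The limit vanishes as $\gamma\to0$, and its derivative in $\gamma$ is $-\log v$. Subtracting the same formula for $I_N$, we recover the known limit (see \cite{AFPU})
\begin{equation}\label{er}
\frac1N\log\frac{e_r(h_N)}{e_r(I_N)}\longrightarrow-\int_0^\gamma\log S_\sigma(-x)\,dx.
\end{equation}

The two terms of $\chi_r$ do not cancel at exponential order. Indeed, $e_j(h^{-1})=e_{N-j}(h)/\det h$, so Newton's inequalities give, for every positive definite $h$,
\[
\frac{e_{r-1}(h)e_{r-1}(h^{-1})}{e_r(h)e_r(h^{-1})}\le\Bigl(\frac r{N-r+1}\Bigr)^2\le\Bigl(\frac\gamma{1-\gamma}\Bigr)^2<1.
\]
We apply \eqref{er} to $h_N$ and $h_N^{-1}$, and use \eqref{Sinv}:
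\[
\frac1N\log\frac{\chi_r(h_N)}{\chi_r(I_N)}\longrightarrow\int_0^\gamma\log\frac{S_\sigma(x-1)}{S_\sigma(-x)}\,dx .
\]
The bounded case now follows from \eqref{Averages} and Lemma \ref{Transfer}.

In general, move each eigenvalue of $h_N$ to the nearest point of $[1/R,R]$. For positive definite $H$, the number of eigenvalues of $J(H)$ above $x$ is the number of positive eigenvalues of $\pi_n(H)-x\,\pi_n(H^{-1})^{-1}$. A perturbation of $H$ of rank $d$ changes this number by at most $2d$. By \eqref{S}, the $S$-transforms of the truncated laws converge pointwise to $S_\sigma$ as $R\to\infty$. We conclude as in Theorem \ref{Main}. The last assertion follows from \eqref{HomFormula}.
\end{proof}

Let $h$ be a positive invertible element of a tracial $W^{\star}$-probability space $(\mathcal A,\tau)$, with law $\sigma$, and let $P$ be a free projection of trace $\kappa$. By asymptotic freeness \cite{Voi}, $\mathcal J_\kappa(\sigma)$ is the distribution of $PhPh^{-1}P$ in $(P\mathcal AP,\tau/\kappa)$. In the normalization of \cite{ADG}, the free positive Brownian motion has $S$-transform $S(z)=e^{-t(1+2z)}$ \cite{Bia}. This gives the following.

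\begin{corollary}\label{Jacobi}
The distribution $\mu_t$ of $j_t$ has transform $\Lambda_{\mu_t}(\gamma)=e^{2t(1-2\gamma)}$. In particular, $\mu_s\cv\mu_t=\mu_{s+t}$.
\end{corollary}

\begin{remark}
When $\kappa=1/2$, Remark \ref{Half} shows that $\mathcal J_{1/2}(\sigma)$ is the image of $\sigma\boxtimes\check\sigma$ under $x\mapsto(x+x^{-1}+2)/4$. For $h=h_t$, this is the result of \cite{ADG}.

Projections of trace $\kappa>1/2$ require no separate study. The corners of sizes $n$ and $N-n$ give the same eigenvalues different from $1$ \cite[Section 3]{ADG}. The law of $PhPh^{-1}P$ is then $(2-1/\kappa)\delta_1+(1/\kappa-1)\mathcal J_{1-\kappa}(\sigma)$.
\end{remark}

\subsection{The compact picture}
For $g\in U(N)$, the eigenvalues of $J(g)$ are the squared cosines of the principal angles between $\C^n$ and $g\C^n$. To treat this case, we define $\Lambda_\mu$ as a germ.

Let $\mu$ be a compactly supported law on $\mathbb R$ with mean $m_1\ne\kappa$. With $u=\psi_\mu(w)$, the right-hand side of \eqref{Casimir} has derivative $\kappa(m_1-\kappa)$ at $w=0$. So \eqref{Casimir} and \eqref{Lambda} define $\Lambda_\mu$ as an analytic function near $\gamma=0$, with $\Lambda_\mu(0)=(m_1-\kappa)/(1-\kappa)$. Its Taylor coefficients are universal polynomials in the moments of $\mu$ and in $(m_1-\kappa)^{-1}$. As in Lemma \ref{Continuity}, this germ determines $\mu$.

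\begin{theorem}\label{Compact}
Let $g_N,g_N'\in U(N)$ be deterministic, with $\mu[g_N]\to\mu$ and $\mu[g_N']\to\nu$ weakly on $[0,1]$. Then $\mu[g_Nk_Ng_N']$ converges almost surely to a law $\xi$ that depends only on $\kappa$, $\mu$ and $\nu$. If neither $\mu$ nor $\nu$ has mean $\kappa$, then neither does $\xi$, and $\Lambda_\xi=\Lambda_\mu\Lambda_\nu$ near $0$.
\end{theorem}
\begin{proof}
By the cosine-sine decomposition, every unitary matrix has the form \eqref{Cartan} with $x$ purely imaginary. For complex $x,x'$ and $d\ge1$, consider
\[
n^{-1}\,\E\tr J\bigl(a(x)\,k_N\,a(x')\bigr)^d.
\]
This is a polynomial of degree at most $2d$ in the variables $\cosh x_i,\sinh x_i$. It is unchanged by a permutation of the indices, and by a change of sign of any one variable, because these operations multiply $a(x)$ on the left and on the right by elements of $K$. So it is a symmetric polynomial of degree at most $d$ in the $\cosh^2x_i$. The same holds for $x'$. Hence it equals $Q_{d,N}(\mathbf m,\mathbf m')$, where $\mathbf m,\mathbf m'$ list the first $d$ moments of $\mu[a(x)]$ and $\mu[a(x')]$, and $Q_{d,N}$ is a polynomial of degree at most $2d$.

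The moment vectors of pairs of compactly supported laws in $\mathcal P$ fill a set with non-empty interior in $\mathbb R^{2d}$. Choose in it a finite set of interpolation nodes for polynomials of degree at most $2d$. By Theorem \ref{Main}, the values of $Q_{d,N}$ converge along a sequence of points tending to each node. The interpolation matrices tend to an invertible matrix, so $Q_{d,N}$ converges coefficientwise to a polynomial $Q_d$.

Taking $x,x'$ imaginary and using \eqref{Conc}, we obtain the convergence to $\xi$, whose moments are $Q_d(\mathbf m,\mathbf m')$. Each Taylor coefficient of the relation $\Lambda_\xi=\Lambda_\mu\Lambda_\nu$ is a rational identity in finitely many moments. It holds on an open set by Theorem \ref{Main}, hence identically. The constant coefficient gives the assertion on the mean.
\end{proof}

\section{Limit theorems}

\subsection{Infinitesimal arrays and infinite divisibility}
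For a finite positive measure $\rho$ on $[0,1]$, set
\begin{equation}\label{LK}
\Psi_\rho(\gamma):=\int_{[0,1]}\frac{\kappa(1-2\gamma)}{\kappa(1-\kappa)\theta+\gamma(1-\gamma)(1-\theta)}\,\rho(d\theta).
\end{equation}
For $\gamma\in(0,\kappa)$, the integrand is continuous and positive in $\theta$. It is a multiple of $[1-(1-w_0)(1-\theta)]^{-1}$, where $w_0=q_\gamma(0)$. Expanding in powers of $1-w_0$, we see that $\Psi_\rho$ determines $\rho$.

\begin{definition}
An array $(\mu_{m,i})_{m\ge1,\,1\le i\le i_m}$ in $\mathcal P$ is infinitesimal if $\max_i\int(1-1/\lambda)\,\mu_{m,i}(d\lambda)\to0$ as $m\to\infty$. A law in $\mathcal P$ is $\cv$-infinitely divisible if it has an $m$-th convolution root in $\mathcal P$ for every $m\ge1$.
\end{definition}

\begin{theorem}\label{Arrays}
Let $(\mu_{m,i})$ be an infinitesimal array, and let $\rho_m$ be the image of $\sum_i(1-1/\lambda)\mu_{m,i}(d\lambda)$ under $\lambda\mapsto1/\lambda$. Then
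\[
\xi_m:=\mu_{m,1}\cv\cdots\cv\mu_{m,i_m}
\]
converges weakly in $\mathcal P$ if and only if $\rho_m$ converges weakly to a finite measure $\rho$ on $[0,1]$. In that case, the limit has transform $e^{\Psi_\rho}$.
\end{theorem}
\begin{proof}
Fix $\gamma$, and let $(u,w)$ solve \eqref{System} for $\mu=\mu_{m,i}$. All the estimates below are uniform in $i$. We have $u\le\psi_\mu(1)\to0$, so $w\to w_0$. Moreover, $\psi_\mu(w)$ lies between $\psi_\mu(w_0)$ and $(w/w_0)\psi_\mu(w_0)$. By \eqref{Inverse},
\[
\log\Lambda_{\mu_{m,i}}(\gamma)=(1+o(1))\,\frac{1-2\gamma}{\gamma(1-\gamma)}\,\psi_{\mu_{m,i}}(w_0).
\]
All these terms are non-negative, so summing over $i$ gives
\[
\log\Lambda_{\xi_m}(\gamma)=(1+o(1))\,\Psi_{\rho_m}(\gamma).
\]
If $\rho_m\to\rho$, we conclude by Lemma \ref{Continuity}. Conversely, suppose that $\xi_m\to\xi$. Then $\Psi_{\rho_m}\to\log\Lambda_\xi$, so the masses of the $\rho_m$ are bounded. Every limit point $\rho$ satisfies $\Psi_\rho=\log\Lambda_\xi$, so there is only one.
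\end{proof}

The case $\rho=2(1-\kappa)t\,\delta_1$, together with Corollary \ref{Jacobi}, is a central limit theorem.

\begin{corollary}
Suppose that the $\mu_{m,i}$ are carried by $[1,1+\varepsilon_m]$ with $\varepsilon_m\to0$, and that $\sum_i\int(\lambda-1)\mu_{m,i}(d\lambda)\to2(1-\kappa)t$. Then $\xi_m$ converges to the distribution of $j_t$.
\end{corollary}

\begin{theorem}\label{ID}
For every finite positive measure $\rho$ on $[0,1]$, there is a law $\xi_\rho\in\mathcal P$ with transform $e^{\Psi_\rho}$. The laws $\xi_\rho$ are exactly the $\cv$-infinitely divisible laws. Moreover, $\mathcal J_\kappa$ is a bijection from the set of $\boxtimes$-infinitely divisible laws $\sigma$ on $(0,\infty)$ with $\check\sigma=\sigma$ onto the set of $\cv$-infinitely divisible laws.
\end{theorem}
\begin{proof}
We use the following result of Bercovici and Voiculescu \cite[Theorem 6.13]{BV}. Let $\phi$ be analytic on $(\C\setminus\mathbb R)\cup(-1,0)$, real on $(-1,0)$, and such that $\operatorname{Im}\phi\le0$ on the upper half-plane. Then $e^\phi$ is the $S$-transform of a $\boxtimes$-infinitely divisible law on $(0,\infty)$.

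For $\theta<1$, the denominator in \eqref{LK} has real roots $\gamma_-\le0$ and $\gamma_+\ge1$, and the integrand equals
\[
\frac\kappa{1-\theta}\Bigl(\frac1{\gamma-\gamma_-}+\frac1{\gamma-\gamma_+}\Bigr).
\]
For $\theta=1$, it equals $(1-2\gamma)/(1-\kappa)$. Hence $\Psi_\rho$ is analytic on $(\C\setminus\mathbb R)\cup(0,1)$, and $\operatorname{Im}\Psi_\rho\le0$ on the upper half-plane. Taking $\phi(z)=-\Psi_\rho(-z)/2$, we obtain a $\boxtimes$-infinitely divisible law $\sigma_\rho$ with
\[
S_{\sigma_\rho}(-\gamma)=e^{-\Psi_\rho(\gamma)/2}.
\]
Since $\Psi_\rho(1-\gamma)=-\Psi_\rho(\gamma)$, formula \eqref{Sinv} gives $\check\sigma_\rho=\sigma_\rho$. By \eqref{HomFormula}, the law $\xi_\rho:=\mathcal J_\kappa(\sigma_\rho)$ has transform $e^{\Psi_\rho}$. It is infinitely divisible, with roots $\xi_{\rho/m}$.

Conversely, let $\xi$ be infinitely divisible. Its $m$-th root has transform $\Lambda_\xi^{1/m}$, so it tends to $\delta_1$ by Lemma \ref{Continuity}. Taking $m$ copies of it in row $m$ gives an infinitesimal array, and Theorem \ref{Arrays} shows that $\xi=\xi_\rho$ for some $\rho$.

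By Theorem \ref{Hom}, $\mathcal J_\kappa$ preserves infinite divisibility, and we have just proved that it is onto. Finally, if $\check\sigma=\sigma$, then \eqref{HomFormula} equals $S_\sigma(-\gamma)^{-2}$. This determines $S_\sigma$ on $(-\kappa,0)$, and hence $\sigma$.
\end{proof}

\subsection{Lyapunov exponents}
The transform has a direct dynamical meaning. The first statement below adapts Newman's argument \cite{New} to isotropic subspaces. The second is the analogue of the law of large numbers for $\boxtimes$ \cite{HM}.

\begin{theorem}\label{Lyap}
\begin{enumerate}
\item Let $g_N\in U(n,p)$ be deterministic and uniformly bounded, with $\mu[g_N]\to\mu$. Let $\ell_1\ge\dots\ge\ell_N$ be the Lyapunov exponents of a product of independent copies of $g_Nk_N$. Then $2\ell_{\lfloor\gamma N\rfloor}\to\log\Lambda_\mu(\gamma)$ as $N\to\infty$, for every $\gamma\in(0,\kappa)$.
\item Let $\mu\in\mathcal P$. As $m\to\infty$, the image of $\mu^{\cv m}$ under $\lambda\mapsto\lambda^{1/m}$ converges weakly to the image under $\Lambda_\mu$ of the uniform law on $(0,\kappa)$.
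\end{enumerate}
\end{theorem}
\begin{proof}
(1) Write $g=g_N$ and $r=\lfloor\gamma N\rfloor$. Call a unit vector $\omega\in\wedge^r\C^N$ isotropic if it is the exterior product of a basis of a subspace on which the form $D$ vanishes. The group $U(n,p)$ preserves the set of such subspaces, and $K$ acts transitively on it. Fix an isotropic $\omega$, and let $M_m=gk^{(m)}\cdots gk^{(1)}$ be the random product. Then $\log\|M_m\omega\|^2$ is a sum of $m$ independent copies of $X=\log\|gk_N\omega\|^2$.

By \eqref{Cartan}, $\wedge^r(gk^{(m)}\cdots k^{(2)}g)$ has an isotropic top right singular vector $\omega'$. It is independent of $k^{(1)}$, and
\[
|\langle\omega',k^{(1)}\omega\rangle|\;\|\wedge^rM_m\|\le\|M_m\omega\|\le\|\wedge^rM_m\|.
\]
The law of the first factor does not depend on $m$. This factor is almost surely positive, because a non-zero real-analytic function on $K$ vanishes on a null set. Letting $m\to\infty$, we get $2(\ell_1+\dots+\ell_r)=\E X$.

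We claim that $\E e^X=\varphi_r(g)$. Put $A=\omega\omega^{\star}\,(\wedge^rD)$. This operator is the tensor product of an exterior product of $r$ vectors with an exterior product of $r$ linear forms that vanish on them. So it is a highest weight vector of $\mathcal V_r$ for a suitable Borel subgroup. For $b\in U(n,p)$, we have $Db^{-1}=b^{\star}D$, and therefore $\|b\omega\|^2=\tr[(\wedge^rD)(b\cdot A)]$. Thus $b\mapsto\E\|bk_N\omega\|^2$ is a $K$-bi-invariant matrix coefficient of $\mathcal V_r$, equal to $1$ at the identity. This proves the claim.

The variable $X$ is the log-determinant of a compression of $k_N^{\star}g^{\star}gk_N$, so it is $O(\sqrt N)$-Lipschitz in $k_N$. By \eqref{Conc}, $\log\E e^X=\E X+O(1)$. Proposition \ref{Asymptotics} now gives $2(\ell_1+\dots+\ell_r)/N\to\Phi_\mu(\gamma)$. Since $\ell_i$ is non-increasing in $i$ and $\Phi_\mu$ is differentiable, (1) follows.

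(2) We may assume that $\mu\ne\delta_1$, so that $\Lambda=\Lambda_\mu(\gamma)>1$. Let $(u_m,w_m)$ solve \eqref{System} for $\mu^{\cv m}$. Applying \eqref{Inverse} with $\Lambda^m$, we find that $u_m\to\gamma$ and $w_m^{1/m}\to1/\Lambda$. So the integrand in \eqref{System} tends uniformly to $1$ on $\{\lambda^{1/m}\ge\Lambda+\varepsilon\}$ and to $0$ on $\{\lambda^{1/m}\le\Lambda-\varepsilon\}$. Every limit point $\xi$ on $[1,\infty]$ of the image measures therefore satisfies
\[
\xi((\Lambda_\mu(\gamma),\infty])\le\gamma/\kappa\le\xi([\Lambda_\mu(\gamma),\infty]),\qquad0<\gamma<\kappa.
\]
This identifies the quantiles of $\xi$ and proves (2).
\end{proof}

\section{The spectral distribution of the free non-compact Jacobi process}
We finally invert the transform of Corollary \ref{Jacobi}, by a conformal mapping argument of the kind used in \cite{Bia}. For the compact free Jacobi process, a related analysis based on characteristic curves can be found in \cite{Ham}.

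Fix $t>0$ and put $a=1-2\kappa\in[0,1)$. Define
\[
f(s)=\cosh(t\sqrt s)+\frac{\sinh(t\sqrt s)}{\sqrt s},\qquad
Z(s)=\frac{s-a^2}{s-1}\,f(s)^2,\qquad
V(s)=\frac{(1-s)\sinh(t\sqrt s)}{2\sqrt s\,f(s)}.
\]
The function $f$ is entire of order $1/2$. If $f(s)=0$, then the problem $\phi''=s\phi$, $\phi(0)=\phi'(0)=1$, $\phi(t)=0$ has a solution. Integration by parts gives $s\int_0^t|\phi|^2=-1-\int_0^t|\phi'|^2$, so $s<0$. For $\omega>0$,
\begin{equation}\label{Negative}
f(-\omega^2)=\frac{\sqrt{1+\omega^2}}{\omega}\sin(t\omega+\arctan\omega),\qquad
Z(-\omega^2)=\Bigl(1+\frac{a^2}{\omega^2}\Bigr)\sin^2(t\omega+\arctan\omega).
\end{equation}
By Hadamard's theorem, $f(s)=(1+t)\prod_{l\ge1}(1+s/\omega_l^2)$, where $t\omega_l+\arctan\omega_l=l\pi$. On the upper half-plane $\C^+$, the function $Z$ therefore has the continuous argument
\[
\Theta(s)=\arg(s-a^2)-\arg(s-1)+2\sum_{l\ge1}\arg(s+\omega_l^2),
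\]
where each $\arg$ takes values in $(0,\pi)$. Note that $\Theta>-\pi$.

\begin{theorem}\label{Density}
Let $\kappa\in(0,1/2]$ and $t>0$. The distribution $\mu_t$ of $j_t$ is absolutely continuous. Its support is $[x_-,x_+]$, where
\[
x_-=\max_{-\omega_1^2\le s\le a^2}Z(s),\qquad x_+=\min_{s>1}Z(s).
\]
The set $\Gamma=\{s\in\C^+:\Theta(s)=0\}$ is an analytic arc, which $Z$ maps bijectively onto $(x_-,x_+)$. On this interval, the density is positive and real-analytic, and it is given by
\[
\frac{d\mu_t}{dx}(x)=-\frac{\operatorname{Im}V(s)}{\pi\kappa\,(x-1)},\qquad x=Z(s),\quad s\in\Gamma.
\]
If $\kappa=1/2$, then $x_-=1$. If $\kappa<1/2$, then $x_->1+(2at/\pi)^2$.
\end{theorem}
\begin{proof}
Put $s=(1-2\gamma)^2\in(a^2,1)$. Then $\gamma(1-\gamma)=(1-s)/4$ and $(\kappa-\gamma)(1-\kappa-\gamma)=(s-a^2)/4$. Substituting $\Lambda=e^{2t\sqrt s}$ in \eqref{Inverse} gives
\[
u=V(s),\qquad(\gamma-u)(1-\gamma-u)=\frac{1-s}{4f(s)^2}.
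\]
By \eqref{System} and \eqref{q}, it follows that $1-1/w=Z(s)$. Write $G=G_{\mu_t}$. Equations \eqref{Cauchy} and \eqref{q} now read, with $z=Z(s)$,
\begin{equation}\label{Param}
\kappa(z-1)G(z)=\kappa-V(s),\qquad s=a^2+4\kappa zG(z)\bigl(a+\kappa(z-1)G(z)\bigr).
\end{equation}

We next describe the set $\mathcal D=\{s\in\C^+:\Theta(s)<0\}$. The function
\[
R(s):=(s-1)\frac{Z'(s)}{Z(s)}=-1+\frac{s-1}{s-a^2}+2\sum_{l\ge1}\frac{s-1}{s+\omega_l^2}
\]
has positive imaginary part on $\C^+$. Along the ray $s=1+re^{i\beta}$, $0<\beta<\pi$, we have $r\partial_r\Theta=\operatorname{Im}R>0$. So $\Theta$ increases from $-\beta$ to $+\infty$ along this ray. It vanishes at a single radius $r(\beta)$, which is analytic in $\beta$. Hence $\Gamma$ is an analytic arc on which $Z'\neq0$, and $\mathcal D=\{1+re^{i\beta}:0<r<r(\beta)\}$.

On the real line, $R'>0$ away from the poles, $R(1)=-1$, and $R(s)\to+\infty$ as $s\to+\infty$. So $R$ has exactly one zero $s_-$ in $(-\omega_1^2,a^2)$ and exactly one zero $s_+$ in $(1,\infty)$, and $x_\pm=Z(s_\pm)$. Both are simple critical points of $\log Z$, and $\Theta$ vanishes on the real axis near them. A second branch of $\{\Theta=0\}$ therefore leaves each of them vertically. As there is only one zero on each ray, these branches are the two ends of $\Gamma$. Thus $\mathcal D$ is the bounded Jordan domain enclosed by $\Gamma$ and $[s_-,s_+]$.

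The function $Z$ maps $\mathcal D$ into the lower half-plane, and it maps $\partial\mathcal D$ into $\mathbb R\cup\{\infty\}$. It is therefore proper, and hence onto. The domain $\mathcal D$ is adjacent to $(a^2,1)$, so both identities in \eqref{Param} extend to it by analytic continuation. The second one shows that $Z$ is injective on $\mathcal D$. By Carath\'eodory's theorem, $Z$ is a homeomorphism between the closures. Since $Z(1\pm)=\pm\infty$, it maps $[s_-,s_+]$ onto the complement of $(x_-,x_+)$ in $\mathbb R\cup\{\infty\}$, and $\Gamma$ onto $(x_-,x_+)$.

The function $f$ has no zero in $\overline{\mathcal D}$. By the first identity in \eqref{Param}, $G$ thus extends continuously from the lower half-plane to $\mathbb R\setminus\{1\}$, and its boundary values are real outside $(x_-,x_+)$. By the second identity, they are not real inside this interval. In particular, $x_-\ge1$. There is no atom at $1$, since an atom would make $s$ unbounded in the second identity as $z\to1$ vertically. The Stieltjes inversion formula now gives the support and the density.

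Finally, if $a=0$, then \eqref{Negative} gives $x_-=1$. If $a>0$, let $\omega$ solve $t\omega+\arctan\omega=\pi/2$. Then $\omega<\pi/(2t)$, and $x_-\ge Z(-\omega^2)=1+a^2/\omega^2$.
\end{proof}

\begin{remark}
In the theory of disordered wires, the inverses of the eigenvalues of $J(g)$ are transmission eigenvalues, and $\kappa<1/2$ corresponds to unequal numbers of channels in the two directions. A gap below perfect transmission was predicted for such wires in the diffusive regime, by non-rigorous methods, in \cite{KSO}.
\end{remark}

\end{document}
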